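\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\n}{\mathbf{n}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Three Filters Suffice: Universality of Truncated\\ Rotation-Equivariant Networks at a Fixed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotation-equivariant networks with decomposed convolutional filters (RotDCF) keep only a few Fourier-Bessel modes of each filter, so one may expect that a network of given depth cannot reach the fine structure of an image. This paper shows that the truncation costs at most a constant number of layers. We take the three lowest modes on the unit disk, at a single scale, and the three lowest Fourier modes on the rotation group. At every depth $L\ge R+80$, these networks approximate all continuous equivariant image-to-image operators of receptive radius $R$, uniformly on compact sets of $L^2$ images. Only the width and the weights depend on the target and the accuracy, and the images need not be generic or smooth. Neither truncation can be lowered at any depth, and depth $R$ is necessary even for unrestricted filters. The proof shows that the network can recover derivatives of its own features, and can then locate their level sets by analytic continuation.
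\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) can be made equivariant to rotations by convolving over positions and orientations together. To control the size of the resulting filters, Cheng, Qiu, Calderbank and Sapiro \cite{rotdcf} expand them in $K$ fixed Fourier-Bessel (FB) functions of space and $K_\alpha$ fixed Fourier functions of the angle. They prove that this architecture, RotDCF, is equivariant and stable to deformations. In their experiments a severe truncation does no visible harm: on rotated MNIST, $(K,K_\alpha)=(3,5)$ reaches $97.95\%$ accuracy and $(14,8)$ reaches $97.86\%$.

We ask what is lost by the truncation \emph{when the depth is held fixed}. For linear networks almost everything is lost. With $K=3$ and $L$ layers, the end-to-end kernel lies in a space of dimension at most $\binom{L+2}{2}$, however many channels are used. A layer cannot even pass on its input unchanged, because the Dirac mass is not among its filters.

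This paper proves that nonlinear networks behave very differently. With the filter radius as the unit of length, the results are:
\begin{itemize}
\item[(1)] For $K=K_\alpha=3$ and $L\ge R+80$, the outputs of the $L$-layer networks at one point determine every image on the disk of radius $R$ about that point, up to a rotation, cf.\ Theorem \ref{thm:complete};
\item[(2)] At the same depth, the networks are universal among continuous equivariant image-to-image operators of radius $R$, cf.\ Theorem \ref{thm:univ};
\item[(3)] Neither $K$ nor $K_\alpha$ can be lowered, and the depth is optimal up to the additive constant, cf.\ Proposition \ref{prop:sharp}.
\end{itemize}
As in the analysis of \cite{rotdcf}, position and angle are continuous variables.

\subsection{Related Work}

{\bf Networks with decomposed filters.}
The FB decomposition comes from \cite{dcf} and was extended to rotations in \cite{rotdcf} and to scalings in \cite{zhu,gao}. The theory in these works concerns equivariance and stability. It does not determine which operators survive the truncation.

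{\bf Universality of equivariant networks.}
The closest result is due to Yarotsky \cite{yar}, whose charge-conserving convnets approximate all continuous $SE(2)$-equivariant maps on $L^2(\R^2)$. That construction uses difference operators of growing order on finer and finer grids, so depth and angular frequency grow with the accuracy. The theorem of \cite{kum} for group CNNs allows unrestricted filters, and that of \cite{dym} for point clouds uses representations of unbounded order. Lanthaler, Li and Stuart \cite{lan} showed that a single Fourier mode suffices for neural operators of fixed depth, by feeding the coordinates into the network, which gives up equivariance. Sverdlov and Dym \cite{sve} obtain separation at bounded depth with vector features, for generic finite point clouds and with learned functions of distance. To our knowledge, no earlier theorem gives $SE(2)$-equivariant universality with both a finite filter bank and the depth fixed.

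{\bf Methods.}
Passing from separation to approximation by the Stone-Weierstrass theorem is standard \cite{chen}. We track what a network distinguishes by $\sigma$-algebras, as in color refinement on graphons \cite{gre}. We also borrow the recovery of a symbol from oscillating test functions \cite{hor}, and Cartan's method of recognizing congruence from differential invariants, see \cite{olv}. Lemma \ref{lem:unique} is a variant of classical local uniqueness theorems for circular means \cite{john,ber}. The main new step is Proposition \ref{prop:patch}.

\section{RotDCF Net with Three Filters}

\subsection{Rotation-equivariant Layers}

Let $B(u,r)$ be the open disk of center $u$ and radius $r$, and $B_r=B(0,r)$. We write $\Theta_\alpha$ for rotation by $\alpha$ and give $S^1$ total mass one. For an image $x\in L^2(\R^2;\R^{M_0})$, the layers of \cite{rotdcf} are
\begin{align*}
x^{(1)}(u,\alpha,\lambda)&=\sigma\Big(\sum_{\lambda'}\int x_{\lambda'}(u+v)\,W^{(1)}_{\lambda',\lambda}(\Theta_\alpha v)\,dv+b^{(1)}(\lambda)\Big),\\
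x^{(l)}(u,\alpha,\lambda)&=\sigma\Big(\sum_{\lambda'}\iint x^{(l-1)}(u+v,\alpha',\lambda')\,W^{(l)}_{\lambda',\lambda}(\Theta_\alpha v,\alpha'-\alpha)\,dv\,d\alpha'+b^{(l)}(\lambda)\Big).
\end{align*}
Each layer has an arbitrary finite number of channels $\lambda$. There are no skip connections or $1\times1$ layers. The output is pooled over orientations:
\[
N[x](u)=\sum_\lambda a_\lambda\int_{S^1}x^{(L)}(u,\alpha,\lambda)\,d\alpha,\qquad a_\lambda\in\R .
\]

\subsection{The Truncated Bases}

Let $\omega_0,\omega_1$ be the first positive zeros of the Bessel functions $J_0,J_1$. The three lowest FB modes are $p$ and the components of $q=(q_1,q_2)$, where
\[
p(v)=c_0J_0(\omega_0|v|),\qquad q(v)=c_1J_1(\omega_1|v|)\frac{v}{|v|}\qquad (|v|<1),
\]
and both vanish elsewhere. We take $c_0=1/(\omega_0J_1(\omega_0))$ and $c_1=-1/(\omega_1J_0(\omega_1))$. The modes are Lipschitz, $p>0$ on $B_1$, and
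\begin{equation}\label{eq:helm}
(\Delta+\omega_0^2)p=\nu,\qquad(\Delta+\omega_1^2)q=v\,\nu,
\end{equation}
where $\nu$ is arclength on the unit circle. Hence
\begin{equation}\label{eq:ft}
\hat p(\xi)=\frac{2\pi J_0(|\xi|)}{\omega_0^2-|\xi|^2},\qquad
\hat q(\xi)=\frac{-2\pi iJ_1(|\xi|)}{\omega_1^2-|\xi|^2}\,\frac{\xi}{|\xi|}.
\end{equation}
A \emph{$(3,3)$-net} is a network with $K=K_\alpha=3$, that is,
\[
W^{(1)}_{\lambda',\lambda}\in\operatorname{span}\{p,q_1,q_2\},\qquad
W^{(l)}_{\lambda',\lambda}\in\operatorname{span}\{p,q_1,q_2\}\otimes\operatorname{span}\{1,\cos,\sin\},\quad l>1.
\]
The only shorter truncations closed under rotation are $K=1$, which keeps $p$, and $K_\alpha=1$, which keeps the constant. We write
\[
Pf=p*f,\qquad Qf=q*f,\qquad Sf=-q_1*q_1*f-q_2*q_2*f .
\]
The operator $S$ has the radial symbol $|\hat q|^2$. The determinant of two plane vectors is denoted by $\times$.

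\section{Theoretical Analysis of Expressive Power}\label{sec:3}

This section states the universality theorem, shows its optimality, and describes the two propositions behind it. The proofs are in the Appendix.

\subsection{Completeness and Universality}

{\bf Assumptions on the activation and the target.}
\begin{itemize}
\item[]{\bf (A1)} Nonlinearity: $\sigma:\R\to\R$ is continuous and not a polynomial, e.g., ReLU.
\item[]{\bf (A2)} Equivariant target of radius $R$: $\mathcal T[x](u)=\Lambda\big(x(u+\cdot)|_{B_R}\big)$, where $\Lambda:L^2(B_R;\R^{M_0})\to\R$ is continuous and invariant under rotations of the disk.
\end{itemize}

\begin{theorem}\label{thm:complete}
Assume (A1), and let $R>0$ and $L\ge R+80$. If two images $x,x'\in L^2$ satisfy $N[x](0)=N[x'](0)$ for all $(3,3)$-nets $N$ with $L$ layers, then there is an angle $\alpha$ such that $x'(\Theta_\alpha v)=x(v)$ for almost every $v\in B_R$.
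\end{theorem}

In particular, the networks tell a chiral pattern from its mirror image. They also see angular frequencies of every order, although their filters contain only the frequencies $0$ and $\pm1$.

\begin{theorem}\label{thm:univ}
Assume (A1), (A2), and let $L\ge R+80$. For every compact $\mathcal C\subset L^2(\R^2;\R^{M_0})$ and every $\varepsilon>0$, there is a $(3,3)$-net $N$ with $L$ layers such that
\[
\sup_{x\in\mathcal C}\ \sup_{u\in\R^2}\big|N[x](u)-\mathcal T[x](u)\big|<\varepsilon .
\]
\end{theorem}

The pooled output of an equivariant CNN with $L_0$ layers and arbitrary $L^2$ filters on the unit disk satisfies (A2) with $R=L_0$. Any such network is therefore a limit of $(3,3)$-nets with $L_0+80$ layers.

\subsection{Optimality of the Truncation and the Depth}

\begin{proposition}\label{prop:sharp}
For every $R>0$, the conclusions of both theorems fail

(a) at every depth, if $K=1$ and $K_\alpha$ is arbitrary;

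(b) at every depth, if $K=3$ and $K_\alpha=1$;

(c) at every depth $L<R$, even with arbitrary filters on the unit disk.
\end{proposition}

\subsection{Recovering Patches from Deep Features}\label{sec:3-3}

{\bf Visible functions.}
Let $\A_l$ be the closure of the functionals $x\mapsto N[x](0)$ of $l$-layer $(3,3)$-nets, under uniform convergence on compact subsets of $L^2_{\rm loc}$. To compare two compactly supported images, we place them on the two sheets of $\D=\R^2\sqcup\R^2$. Disks and convolutions are taken within a sheet. Evaluating an element of $\A_l$ at all translates gives a continuous function on $\D$, constant outside a compact set, which we call an \emph{$l$-field}.

Write $u\sim_lu'$ if all $l$-fields agree at $u$ and $u'$. A function is \emph{$l$-visible} if it is measurable for the $\sigma$-algebra generated by the $l$-fields and the null sets. A statement holds for \emph{almost all pairs} $u\sim_lu'$ if it holds for all such pairs with both points outside one fixed null set.

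A map $f:\D\to\R^d$, $d\in\{1,2\}$, is \emph{admissible} if it is $C^7$ and constant outside a compact set. By Sard's theorem its critical values form a compact null set. Thus $f$ takes a regular value at almost every point where $Df$ has rank $d$. A \emph{cutoff} for $f$ is a function $\chi\in C_c^\infty(\R^d)$ supported in the regular values.

{\bf Recovery of values and derivatives.}
The oscillations of $J_0^2$ and $J_1^2$ cancel to leading order, so $P^2+S$ acts locally on a rapidly oscillating wave $ge^{i\tau f}$. The nonlinearity can produce such waves from features $f$ and $g$. This replaces the missing skip connection.

\begin{proposition}\label{prop:demod}
Let $f$ and $g$ be admissible, with $g$ scalar and $f$ $l$-visible.

(a) If $f$ is scalar and $g$ is $l$-visible, then $\nabla f\cdot\nabla g$ and $g\,1_{\{\nabla f\ne0\}}$ are $(l+2)$-visible.

(b) If $g$ is $(l+2i)$-visible for some $i\ge0$ and $\chi$ is a cutoff for $f$, then $\chi(f)g$ is $(l+2j)$-visible for all $j\ge i$.
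\end{proposition}

{\bf Recovery of a whole patch.}
A rigid motion $\rho$, possibly from one sheet to the other, \emph{matches} an admissible scalar function $y$ on a disk if $\chi(y)\circ\rho=\chi(y)$ there for every cutoff $\chi$. Equivalently, $y\circ\rho=y$ wherever either side is a regular value of $y$. Elsewhere both gradients vanish almost everywhere, so \emph{matching implies that $y\circ\rho-y$ is constant on the disk}.

\begin{proposition}\label{prop:patch}
Let $y_1,y_2,\dots$ be admissible, $l$-visible scalar functions of class $C^8$, and let $r\ge1$ be an integer. For almost all pairs $u\sim_{l+11r}u'$, some orientation-preserving rigid motion $\rho$ with $\rho u=u'$ matches every $y_i$ on $B(u,r)$.
\end{proposition}

The proof rests on a dichotomy. Where two visible functions have independent gradients, their joint level sets are finite sets of points. Where no two do, we show that all level lines are circles or straight lines. In either case the nonlinearity isolates a level set, and $P$ turns it into a piecewise analytic function from which its position can be recovered.

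For Theorem \ref{thm:complete}, about $R$ linear layers first gather the information from $B_R$ into a disk of fixed size. Proposition \ref{prop:patch} then reads that disk.

\section{Conclusion and Discussion}

In the continuous model, three spatial and three angular modes give RotDCF full approximation power at a bounded cost in depth. Pooling the output over orientations is a necessary restriction. Every pre-activation of a $(3,3)$-net has degree at most two in $\alpha$, and so is independent of $\alpha$ at a center of threefold symmetry.

The result is qualitative. It gives no bound on the width or the weights, and the approximating networks need not satisfy the filter bound under which \cite{rotdcf} proves stability. The constant $80$ has not been optimized, and the theorems do not cover the shallow networks used in the experiments of \cite{rotdcf}. The best constant and the cost in width remain open.

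\appendix
\section{Proofs in Section \ref{sec:3}}

\subsection{Operations Available to the Network}

\begin{lemma}\label{lem:alg}
For $l\ge1$, $\A_l$ is an algebra containing the constants. If $f,g$ are $l$-fields, or input channels when $l=0$, then $Pf$ and $Qf\times Qg$ are $(l+1)$-fields and $Sf$ is an $(l+2)$-field.
\end{lemma}

\begin{proof}
Regard the $l$-th layer pre-activations at $u=0$ as functions of $(x,\alpha)$, and let $\mathcal V_l$ be their closure under uniform convergence on compact sets. Running networks in parallel shows that $\mathcal V_l$ is a linear space. Under (A1), the span of the functions $\sigma(w\cdot z+b)$ is dense in $C(\R^m)$, uniformly on compact sets \cite{les}. Hence any continuous function $h$ of finitely many elements of $\mathcal V_l$ is a limit of linear combinations of $l$-th layer channels. It follows that $\int h\,d\alpha\in\A_l$. Also, the joint convolution of $h$ with an allowed filter lies in $\mathcal V_{l+1}$, since the translates of a compact set by $|v|\le1$ form a compact set.

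The filter spaces are closed under rotation, so $\mathcal V_l$ is invariant under shifts of $\alpha$. For $h_1,h_2$ as above,
\[
\int h_1\,d\alpha\int h_2\,d\alpha=\int\Big(\int h_1(\alpha)h_2(\alpha+\beta)\,d\alpha\Big)d\beta .
\]
Riemann sums in $\beta$ show that $\A_l$ is an algebra.

Filters constant in the angle put $Pf$ and the components of $\Theta_\alpha Qf$ in $\mathcal V_{l+1}$. This gives the fields $Pf$ and $Qf\times Qg$. Let $e_\alpha=\Theta_{-\alpha}(1,0)$ and $W(v,\beta)=2q(v)\cdot e_\beta$. Then $W(\Theta_\alpha v,\alpha'-\alpha)=2q(v)\cdot e_{\alpha'}$, and applying this filter to $e_{\alpha'}\cdot Qf$ gives $\int q(v)\cdot Qf(u+v)\,dv=Sf(u)$.
\end{proof}

We use three consequences.
\begin{itemize}
\item[(V1)] Continuous functions of finitely many $l$-fields are $l$-fields. Borel functions and a.e.\ limits of $l$-visible functions are $l$-visible.
\item[(V2)] A bounded $l$-visible function is an a.e.\ limit of uniformly bounded $l$-fields, by $L^2$ density for an equivalent finite measure and truncation. So for bounded $l$-visible $f,g$, the functions $Pf$ and $Qf\times Qg$ are limits \emph{at every point} of $(l+1)$-fields. Likewise $P^2f$ and $Sf$ are pointwise limits of $(l+2)$-fields.
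\item[(V3)] An $l$-visible function agrees at almost all pairs $u\sim_lu'$. Conversely, a continuous function with this property is $l$-visible. To see this, apply Stone-Weierstrass on increasing compact sets that avoid the null set and exhaust almost all of $\D$.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:demod}]
(a) By \eqref{eq:ft} and $J_0(s)^2+J_1(s)^2\sim2/(\pi s)$, the symbol $m$ of $P^2+S$ is bounded and satisfies $m(\xi)\sim8\pi|\xi|^{-5}$ at infinity. Let $G\in C^7$ have compact support in $\{\nabla f\ne0\}$. We claim that, locally in measure as $\tau\to\infty$,
\begin{equation}\label{eq:demod}
\tau^5e^{-i\tau f}(P^2+S)(Ge^{i\tau f})\longrightarrow8\pi\,G\,|\nabla f|^{-5}.
\end{equation}
Choose $\theta\in C_c^\infty(\R^2)$ equal to one near $0$ and supported in $|\eta|\le\frac12\min_{\operatorname{supp}G}|\nabla f|$. On the support of $\theta(\xi/\tau)$, six integrations by parts bound the Fourier transform of $Ge^{i\tau f}$ by $O(\tau^{-6})$. As $m\in L^2$, these frequencies contribute $O(\tau^{-1})$ in $L^2$.

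For the other frequencies, $\tau^5m(\tau\eta)(1-\theta(\eta))$ converges uniformly to $8\pi|\eta|^{-5}(1-\theta(\eta))$, which is the Fourier transform of an integrable function $\psi$. Up to an error tending to zero in $L^2$, the left side of \eqref{eq:demod} is therefore
\[
\int\psi(v)\,G(u-v/\tau)\,e^{i\tau(f(u-v/\tau)-f(u))}\,dv .
\]
By dominated convergence this tends to $G(u)\hat\psi(\nabla f(u))$, proving \eqref{eq:demod}.

Take absolute values in \eqref{eq:demod}, with $G=\chi(f)$ and with $G=\chi(f)e^g$. By (V1) and (V2) both limits are $(l+2)$-visible. They determine the set $\{\chi(f)\ne0\}$, and their ratio determines $g$ on it. The choice $g=f$ determines $f$, and then $|\nabla f|$, on this set. Countably many such sets cover almost all of $\{\nabla f\ne0\}$. Thus $g1_{\{\nabla f\ne0\}}$ and $|\nabla f|$ are $(l+2)$-visible, and polarization gives $\nabla f\cdot\nabla g$.

(b) Let $f_1$ be the first component of $f$, and let $\tilde\chi$ be a cutoff equal to the first coordinate near $\operatorname{supp}\chi$. On the support of $\chi(f)$ we have $\nabla\tilde\chi(f)=\nabla f_1\ne0$. Part (a) and induction on $j$, for all cutoffs at once, show that $\chi(f)$ is $(l+2j)$-visible. A second induction, applying (a) to $\tilde\chi(f)$ and $\chi(f)g$, gives the claim.
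\end{proof}

\subsection{Points, Circles and Lines}

A \emph{Killing field} is a nonzero generator of translations or of rotations about a point. We use the following elementary fact. Suppose that $\nabla f\neq0$, and that $|\nabla f|$ and the curvature of the level lines are constant along each level line. Then the level lines are parallel curves of constant curvature, so $f$ is locally annihilated by a Killing field. In this statement the curvature may be replaced by $\Delta f$.

If a measure $\mu$ has a $C^1$ density $m$ on a $C^2$ curve $\Gamma$ transversal to $\partial B(u,1)$, then \eqref{eq:helm} gives
\begin{equation}\label{eq:cross}
(\Delta+\omega_0^2)P\mu(u)=\nu*\mu(u)=\sum_{w\in\Gamma\cap\partial B(u,1)}\frac{m(w)}{\sin\theta_w},
\end{equation}
where $\theta_w\in(0,\pi/2]$ is the angle of intersection.

\begin{lemma}\label{lem:indep}
(a) Let $\mu$ be a finitely supported signed measure with no atom on $\partial B(u,1)$. Then $P\mu$ and $Q\mu$ are analytic near $u$, and the germ of $P\mu$ at $u$ determines $\mu|_{B(u,1)}$. If two such measures $\mu_1,\mu_2$ have disjoint supports, both meeting $B(u,1)$, then neither $\nabla P\mu_1\times\nabla P\mu_2$ nor $Q\mu_1\times Q\mu_2$ vanishes identically near $u$.

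(b) Let $\mu=\sum_jm_j\ell_j$ be a finite sum, where $m_j\ne0$ and the $\ell_j$ are arclength measures on distinct circles or lines $\Gamma_j$. Suppose each $\Gamma_j$ meets $B(u,1)$ and is nowhere tangent to its boundary. Then $P\mu$ is analytic near $u$. If it vanishes near $u$, no $\Gamma_j$ crosses $\partial B(u,1)$. If all $m_j>0$ and a Killing field $X$ annihilates $P\mu$ near $u$, then every $\Gamma_j$ is an orbit of $X$. In particular, $P\mu$ is not constant near $u$ when $\mu$ is positive and nonzero.
\end{lemma}

\begin{proof}
(a) Near $u$, $P\mu$ is a multiple of $F=\sum_jm_jJ_0(\omega|\cdot-w_j|)$ with $\omega=\omega_0$, where the sum is over the atoms in $B(u,1)$. Similarly $Q\mu$ is a multiple of $\nabla F$ with $\omega=\omega_1$.

If $F$ vanishes on an open set, it vanishes everywhere. Its Fourier transform then shows that $\sum_jm_je^{-i\omega\zeta\cdot w_j}=0$ on the unit circle, hence on the complex curve $\zeta\cdot\zeta=1$. Choose orthonormal $e,e'$ with the numbers $e'\cdot w_j$ distinct, and put $\zeta=e\cosh s+ie'\sinh s$. As $s\to\infty$ the terms have distinct growth rates, so all $m_j=0$. Consequently, the flow of a Killing field annihilating $F$ on an open set fixes every atom.

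Let $F_1,F_2$ correspond to $\mu_1,\mu_2$ and have parallel gradients. Locally $F_2=h(F_1)$, and the Helmholtz equation gives
\[
h''(F_1)|\nabla F_1|^2=\omega^2\big(F_1h'(F_1)-h(F_1)\big).
\]
If $h''\equiv0$, then $F_2$ is a multiple of $F_1$, which is impossible. Otherwise $|\nabla F_1|$ and $\Delta F_1$ are functions of $F_1$ on some open set. A Killing field then annihilates both $F_1$ and $F_2$, and so fixes two distinct points. This is also impossible.

(b) By \eqref{eq:cross}, near $u$,
\begin{equation}\label{eq:alg}
(\Delta+\omega_0^2)P\mu=\sum_{\Gamma_j\text{ crossing}}m_j\Pi_j^{-1/2}.
\end{equation}
Here $\Pi(w)=\frac14(1-\operatorname{dist}(w,\Gamma)^2)$ for a line $\Gamma$, and
\[
\Pi(w)=\frac{\big((s+1)^2-|w-c|^2\big)\big(|w-c|^2-(s-1)^2\big)}{16s^2}
\]
for a circle of center $c$ and radius $s$. Analyticity follows by elliptic regularity. The polynomials $\Pi_j$ are nonconstant, squarefree and pairwise non-proportional. Their square roots are therefore linearly independent over the rational functions, which proves the assertion about vanishing.

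Applying $X$ to \eqref{eq:alg} gives $X\Pi_j=0$ in the same way. So the crossing curves are orbits, and $X$ annihilates their contribution to $P\mu$. Each remaining curve is a circle inside $B(u,1)$. By the mean value formula for the Helmholtz equation, near $u$ it satisfies
\begin{equation}\label{eq:inner}
P\ell_j(w)=2\pi c_0\,\phi(s)\,J_0(\omega_0|w-c|),\qquad\phi(s):=sJ_0(\omega_0s),
\end{equation}
and $\phi>0$ on $(0,1)$. By the proof of (a), $X$ fixes all their centers. Finally, a constant is annihilated by every Killing field, and no curve is an orbit of all of them.
\end{proof}

\begin{lemma}\label{lem:germ}
On a countable disjoint union of open subsets of $\R^d$, let $F_1,F_2,\dots$ each be analytic on an open set of full measure. For all $u,u'$ outside a null set, the following holds. If all $F_i$ and $\nabla F_i\cdot\nabla F_j$ agree at $u$ and $u'$, and the $\nabla F_i(u)$ span $\R^d$, then there is an isometry $\rho$ with $\rho u=u'$ such that $F_i\circ\rho$ and $F_i$ have the same germ at $u$ for every $i$.
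\end{lemma}

\begin{proof}
Discard the points where some $F_i$ is not analytic. For each $d$-tuple of the $F_i$, cover the set where it is an analytic local diffeomorphism by countably many charts. This gives countably many analytic transition maps $\rho$ between charts of the same tuple. For each $\rho$, and each $H$ among the $F_i$ and $\nabla F_i\cdot\nabla F_j$, discard the points where $H\circ\rho-H$ is analytic and zero but has a nonzero germ. These sets are null.

For remaining $u,u'$ as in the statement, one tuple is a chart at both points, and its transition map sends $u$ to $u'$. This map preserves every $H$ near $u$. In particular it preserves the Gram matrix of the coordinate gradients, so it is an isometry near $u$.
\end{proof}

\subsection{The Dichotomy}

{\bf Sources.}
Let $f:\D\to\R^d$ and $G\ge0$ be admissible, and let $\gamma$ be a regular value of $f$. Let $\chi_1,\chi_2,\ldots\ge0$ be cutoffs forming an approximate identity at $\gamma$. The \emph{source} $\mu=G\,\delta(f-\gamma)$ is the weak limit of $G\chi_j(f)\,du$. It is carried by a finite set if $d=2$ and by a compact curve if $d=1$. We call it $l$-visible if all $G\chi_j(f)$ are. The admissible functions $P(G\chi_j(f))$, its \emph{approximants}, converge to $P\mu$ everywhere, and likewise for $Q$. Their gradients converge to $\nabla P\mu$ wherever $\mu(\partial B(u,1))=0$, hence almost everywhere.

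Proposition \ref{prop:demod}(a), applied to an approximant with nonzero gradient at $u$, now gives the following.
\begin{itemize}
\item[$(*)$] Fix countably many $l$-visible sources and countably many admissible $(l+1)$-visible functions. Consider almost all pairs $u\sim_{l+3}u'$ such that $\nabla P\mu(u)\ne0$ for one of the sources. Then the given functions, and all $P\mu$, $\nabla P\mu\cdot\nabla P\tilde\mu$ and $Q\mu\times Q\tilde\mu$, agree at $u$ and $u'$.
\end{itemize}

Let $U_l$ be the open set of points at which two admissible $l$-visible functions have independent gradients. Countably many pairs $f=(f_1,f_2)$ suffice to cover $U_l$. Choosing a countable dense set of regular values for each pair gives countably many \emph{point sources} $\delta(f-\gamma)$, whose atoms are dense in $U_l$.

If $B(u,1)$ meets $U_l$, it meets the supports of two such sources with the same $f$ and different $\gamma$. By Lemma \ref{lem:indep}(a), for almost every such $u$, some two of their approximants have independent gradients at $u$. Hence
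\begin{equation}\label{eq:spread}
U_l+B_1\subset U_{l+1}\quad\text{up to a null set.}
\end{equation}

\begin{lemma}\label{lem:lines}
Let $f$ be a scalar, admissible, $l$-visible function of class $C^8$. If $B(u,3)$ misses $U_{l+1}\cup U_{l+2}$, then near each of its noncritical points in $B(u,2)$, $f$ is annihilated by a Killing field.
\end{lemma}

\begin{proof}
The functions $\chi(f)$ and $|\nabla f|^2$ are admissible and $(l+2)$-visible, so their gradients are parallel on $B(u,3)$. By continuity, $|\nabla f|$ is constant along the level lines at all noncritical points there. The level lines are thus parallel curves. It remains to show that their curvature is constant.

Suppose not. Then on a small open set $O\subset B(u,2)$, $f$ takes regular values, and the curvature $k$ is positive with nonzero tangential derivative. Let $\n$ be the unit normal pointing away from the center of curvature. The map $T(w)=w+\n(w)$ has differential $\operatorname{diag}(1,1+k)$ in the normal and tangent directions. After shrinking $O$, it is a diffeomorphism onto an open subset of $B(u,3)$.

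On $T(O)$ the gradients of all $P\chi(f)$ are parallel. Shrinking again, we find a $C^2$ submersion $z$ on $T(O)$ of which all $P\chi(f)$ are functions. (If all the gradients vanish, any $z$ will do.) For $\gamma\in f(O)$ put
\[
\Gamma=\{f=\gamma\},\qquad\Gamma^*=T(\Gamma\cap O),\qquad F=P\delta(f-\gamma).
\]
Then $F$ is Lipschitz, and on $T(O)$ it is a function of $z$. The \emph{front} of $\Gamma$ is the set of points reached from $\Gamma$ by a unit step along either normal. It is compact and null. Off the front, \eqref{eq:cross} holds with $m=1/|\nabla f|$, and $F$ is $C^2$.

For $w\in\Gamma\cap O$ and small $d>0$, consider the unit circle about $T(w)-d\,\n(w)$. In tangent and normal coordinates at $w$, the curve $\Gamma$ and this circle are, to second order, the graphs of $-ks^2/2$ and $-d+s^2/2$. They meet twice near $w$, at angles asymptotic to $\sqrt{2(1+k)d}$. These two points contribute
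\begin{equation}\label{eq:blow}
\big(A(w)+o(1)\big)\,d^{-1/2},\qquad A=\frac{\sqrt2}{|\nabla f|\sqrt{1+k}},
\end{equation}
to \eqref{eq:cross}. All terms in that sum are positive, so $F$ is not $C^2$ near any point of $\Gamma^*$.

It follows that $z$ is locally constant on $\Gamma^*$. Otherwise $z(\Gamma^*)$ contains an open interval, whose preimage contains a point off the front. Then $F$ is $C^2$ near the whole level set of $z$ through that point, and this level set meets $\Gamma^*$. As $\gamma$ was arbitrary, the level lines of $z$ are the mutually parallel curves $\Gamma^*$. Fixing $\gamma$, we may therefore write $F=\Phi(d)$ locally, with $d$ the signed distance to $\Gamma^*$. Off the front,
\begin{equation}\label{eq:phi2}
(\Delta+\omega_0^2)F=\Phi''(d)+O(1).
\end{equation}

We next bound the other terms in \eqref{eq:cross}. Parametrize the front by finitely many $C^2$ curves $\beta$, using the arclength of $\Gamma$. Then $\beta'$ is parallel to the tangent of $\Gamma$. Remove from $\Gamma^*$ the critical values of the $\beta$, which have length zero, and the images of the isolated points of $\beta^{-1}(\Gamma^*)$, which are countable. At a remaining point $T(w)$, every branch of the front through it is regular and meets $\Gamma^*$ in a sequence accumulating there. It therefore has the same tangent and curvature as $\Gamma^*$.

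So $\Gamma$ is tangent to $\partial B(T(w),1)$ only at $w$ and possibly at $\tilde w=w+2\n(w)$. In the latter case $\Gamma$ has the same center of curvature at $\tilde w$ as at $w$, with radius $2+1/k>1$. Near $\tilde w$ it then lies outside $B(T(w),1)$, and it misses the unit circle about $T(w)-d\,\n(w)$ for small $d>0$. The finitely many transversal intersections contribute $O(1)$.

Comparing \eqref{eq:blow} with \eqref{eq:phi2} gives $A(w)=\lim_{d\downarrow0}d^{1/2}\Phi''(d)$ for almost every $w$ on an arc of $\Gamma$. The limit does not depend on $w$. Hence $k$ is constant on that arc, a contradiction.
\end{proof}

\subsection{Recovery of Patches}

\begin{lemma}\label{lem:unique}
(a) Let $z$ be continuous. If $\kappa*z=0$ on an open set $O$ for every radial $\kappa\in C_c^\infty(B_r)$, then $z=0$ on $O+B_r$.

(b) Let $z$ be a distribution and $r>2$. If $P^2z=Sz=0$ on $B_r$, then $z=0$ on $B_{r+2}$.
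\end{lemma}

\begin{proof}
(a) Identify $\R^2$ with $\mathbb C$. For $\kappa(v)=h(|v|^2)$ we have $\bar\partial^m\kappa=v^mh^{(m)}(|v|^2)$, and $\partial^m\kappa$ is its conjugate. Here $h^{(m)}$ can be any smooth function on $[0,\infty)$ supported in $[0,r^2)$. So all angular Fourier coefficients of $z$ about any point of $O$ vanish at radii less than $r$.

(b) By mollifying and decreasing $r$ slightly, we may assume that $z$ is smooth. Put $C_0=(\Delta+\omega_0^2)P$ and $C_1=(\Delta+\omega_1^2)\operatorname{div}Q$. We first show that, for smooth $y$,
\begin{equation}\label{eq:step}
C_0y=C_1y=0\text{ on }B_t\text{ with }t>1\quad\Longrightarrow\quad y=0\text{ on }B_{t+1}.
\end{equation}
The mean $m(u,s)$ of $y$ over $\partial B(u,s)$ solves Darboux's equation $m_{ss}+s^{-1}m_s=\Delta_um$ for $s>0$. By \eqref{eq:helm}, its Cauchy data at $s=1$ are multiples of $C_0y$ and $C_1y$. Finite speed of propagation gives $m(u,s)=0$ when $|u|+|s-1|<t$. For small $\epsilon$ this covers $|u|<\epsilon$ and $0<s<t+1-\epsilon$, so (a) gives \eqref{eq:step}.

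By \eqref{eq:ft}, $(\operatorname{div}Q)^2=-\Delta S$, so $C_0^2z=C_1^2z=0$ on $B_r$. Both $C_0$ and $C_1$ then annihilate $C_0C_1z$ on $B_{r-1}$. Applying \eqref{eq:step} successively, we get $C_0C_1z=0$ on $B_r$, then $C_0z=C_1z=0$ on $B_{r+1}$, and then $z=0$ on $B_{r+2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:patch}]
We count layers from $l$, so that the $y_i$ are $0$-visible. Steps 1--4 treat $r=1$. Only countably many functions and sources are used, and all their exceptional null sets are discarded.

Call a point \emph{near} if it lies in $U_4+B_3$, and \emph{far} otherwise. The near set is a countable union of sets $\{P^3\chi(f)>0\}$, with $f$ an admissible $4$-visible pair and $\chi\ge0$ a cutoff. It is $11$-visible by Proposition \ref{prop:demod}(b). So $u$ and $u'$ are both near or both far.

\emph{Step 1: near points.}
By \eqref{eq:spread}, $U_8$ is dense in $B(u,1)$. Take the point sources $\mu$ chosen above for $U_8$, together with the sources $\chi(y_i)\mu$ for a countable dense family of nonnegative cutoffs. All are $8$-visible. By Lemma \ref{lem:indep}(a), two of them satisfy
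\[
(\nabla P\mu_1\times\nabla P\mu_2)(u)\ne0,\qquad(Q\mu_1\times Q\mu_2)(u)\ne0 .
\]
By $(*)$ and Lemma \ref{lem:germ}, an isometry $\rho$ with $\rho u=u'$ preserves the germ of $P\mu$ for each of these sources. By Lemma \ref{lem:indep}(a), it carries each source on $B(u,1)$ to the same source on $B(u',1)$.

Comparing the masses of $\mu$ and $\chi(y_i)\mu$ shows that $\chi(y_i)\circ\rho=\chi(y_i)$ at the atoms. These are dense, so $\rho$ matches $y_i$ on $B(u,1)$. Also $(Q\mu_1\times Q\mu_2)(u')=\det(D\rho)\,(Q\mu_1\times Q\mu_2)(u)$, so $(*)$ forces $\det D\rho=1$.

\emph{Step 2: symmetry at far points.}
If every $y_i$ is constant on $B(u,1)$ and on $B(u',1)$, no regular value occurs there and any motion matches. By symmetry, we may assume that some $y_i$ is nonconstant on $B(u,1)$.

Take the sources $\mu=\delta(y_i-\gamma)$, for countable dense sets of regular values. They are both $0$-visible and $8$-visible. By \eqref{eq:spread}, $B(u,3)$ misses $U_1,U_2,U_3$. By Lemma \ref{lem:lines}, on $B(u,3/2)$ each source is a finite positive combination of arclength measures of circles and lines. One of the sources meets $B(u,1)$. By Lemma \ref{lem:indep}(b), it has $\nabla P\mu(u)\ne0$, apart from a null set of $u$. So $(*)$ applies, and $\nabla P\mu(u')\ne0$ as well.

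Some approximant thus has nonzero gradient at $u$. It is $1$-visible and $C^8$, so by Lemma \ref{lem:lines} a Killing field $X$ annihilates it near $u$. Necessarily $X(u)\ne0$. Since $U_1$ misses $B(u,3)$, the same field annihilates all approximants, hence all $P\mu$, on one neighborhood of $u$. By Lemma \ref{lem:indep}(b), all the chosen level lines that meet $B(u,1)$ lie on orbits of $X$. By density, $Xy_i=0$ on $B(u,1)$ for every $i$. The same holds at $u'$ with a field $X'$.

\emph{Step 3: the two symmetries agree.}
Near $u$, write $P\mu=\Phi_\mu(t)$, where $t$ is the signed distance to a fixed orbit. Countably many such neighborhoods cover the points under consideration. Apply $(*)$, and Lemma \ref{lem:germ} with $d=1$ on the disjoint union of their $t$-intervals. After translating the coordinates and possibly reversing one, both points have $t=0$, and each $\Phi_\mu$ has the same germ at the two points.

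Let $k,k'$ be the signed curvatures of the orbits through $u,u'$. Choose $\Phi=\Phi_\mu$ with $\Phi(0)>0$. Equation \eqref{eq:alg} at the two points reads
\begin{equation}\label{eq:ode}
\Phi''+\frac{k}{1+kt}\Phi'+\omega_0^2\Phi=E(t),\qquad
\Phi''+\frac{k'}{1+k't}\Phi'+\omega_0^2\Phi=\tilde E(t).
\end{equation}
Each right side is a finite, possibly empty, sum of terms $m\,\Pi(t)^{-1/2}$. Each $\Pi$ is a nonconstant polynomial whose roots have multiplicity at most two.

Suppose $k\ne k'$. Subtraction shows that $\Phi'$ is an algebraic function, and then so is $\Phi$. Every complex branch of $\Phi$ satisfies the first equation for some branch of $E$. Suppose a Puiseux expansion of $\Phi$ at a finite point $t_0$ has leading exponent $a<0$. Then the left side has leading exponent $a-2$, with the nonzero factor $a(a-1)$, or $a^2$ if $1+kt_0=0$. This contradicts $E=O(|t-t_0|^{-1})$.

At infinity the left side is $\omega_0^2\Phi\,(1+o(1))$ while $E\to0$, so every branch tends to zero. The elementary symmetric functions of the branches are therefore entire and vanish at infinity. Hence $\Phi=0$, a contradiction.

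Thus $k=k'$. Let $\rho$ be the orientation-preserving motion sending $u$ to $u'$ and the direction of increasing $t$ at $u$ to that at $u'$. It preserves $t$, hence the germs of all $P\mu$. By Lemma \ref{lem:indep}(b), each source and its pullback by $\rho$ have the same curves crossing $\partial B(u,1)$. By density, $\rho$ matches each $y_i$ on the part of $B(u,1)$ covered by crossing orbits. This is all of $B(u,1)$, unless $X$ rotates about a point $c\in B(u,1)$.

\emph{Step 4: the inner circles.}
In that case, the circles about $c$ of radius $s<s_*:=1-|u-c|$ remain. Fix $i$, and let $Y(s)$ and $\tilde Y(s)$ be the radial profiles of $y_i$ and $y_i\circ\rho$. For integers $m\ge0$, the functions $P(\chi(y_i)|\nabla y_i|^{2m})$ are admissible and $9$-visible, by Proposition \ref{prop:demod}. By $(*)$ they agree at $u$ and $u'$, first for a countable dense family of cutoffs and then for all. The crossing orbits contribute equally. By \eqref{eq:inner},
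\[
\int_0^{s_*}\chi(Y)\,|Y'|^{2m}\phi(s)\,ds=\int_0^{s_*}\chi(\tilde Y)\,|\tilde Y'|^{2m}\phi(s)\,ds .
\]
Take an interval of regular values avoiding $Y(s_*)$ and $\tilde Y(s_*)$. Over it the two profiles have finitely many inverse branches $s_j(\gamma)\in(0,s_*)$. Put $\eta_j=1$ for the branches of $Y$ and $\eta_j=-1$ for those of $\tilde Y$, and let $\epsilon_j=\operatorname{sign}s_j'$. Changing variables gives $\sum_j\eta_j\phi(s_j)|s_j'|^{1-2m}=0$ for all $m$.

For each $\gamma$, group the indices by the value of $|s_j'(\gamma)|$. By the Vandermonde determinant, $\sum_{j\in I}\eta_j\phi(s_j)=0$ for every group $I$. Fix $I$, let $Z$ be the set of $\gamma$ at which $I$ is a group, and put
\[
H_n(\gamma)=\sum_{j\in I}\eta_j\epsilon_j^n\phi^{(n)}(s_j(\gamma)).
\]
On $Z$ we have $H_0=0$ and $H_n'=|s_j'|H_{n+1}$, for any $j\in I$. A $C^1$ function has zero derivative almost everywhere on its zero set, so all $H_n$ vanish at almost every $\gamma\in Z$. Since $\phi$ is entire and odd, Taylor's formula gives, at such $\gamma$,
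\[
\sum_{j\in I}\eta_j\epsilon_j\,\phi(t+\epsilon_js_j)=0\qquad\text{for all }t\in\R .
\]
Distinct translates of $\phi$ are linearly independent, because $\hat\phi$ is a nowhere vanishing function on $(0,\omega_0)$. So the branches of $Y$ and $\tilde Y$ coincide in pairs, for almost every $\gamma$. By continuity, $\rho$ matches $y_i$ on the inner disk too. This completes the case $r=1$.

\emph{Step 5: larger radii.}
Assume the proposition for $r$. For radial $\kappa\in C_c^\infty(B_r)$, the smooth functions $\kappa*\chi(y_i)$ are $(l+11r)$-visible by (V3). Apply the case $r=1$ to them, for countable dense families of $\kappa$ and $\chi$. We obtain $\rho$ such that
\[
\kappa*\nabla\big(\chi(y_i)\circ\rho-\chi(y_i)\big)=0\quad\text{on }B(u,1),
\]
and by density this holds for all $\kappa$ and $\chi$. By Lemma \ref{lem:unique}(a), $\chi(y_i)\circ\rho-\chi(y_i)$ is a constant $c_\chi$ on $B(u,r+1)$.

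Suppose that $y_i(w)=\gamma$ is regular at a point $w$ of this disk and $y_i(\rho w)\ne\gamma$. Choose $\chi$ with a strict global maximum at $\gamma$. Then $c_\chi\ne0$, and the identity $c_{\chi^2}=2c_\chi\,\chi(y_i)+c_\chi^2$ makes $\chi(y_i)$ constant on the disk. This contradicts $\nabla y_i(w)\ne0$. The same argument applies with $y_i$ and $y_i\circ\rho$ exchanged, so $\rho$ matches $y_i$ on $B(u,r+1)$.
\end{proof}

\subsection{The Main Results}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
The outputs at the origin depend only on $B_L$, so we may set both images to zero outside $B_L$. Regard them as one image $x$ on $\D$, with origins $o\sim_Lo'$. Write $L=2n+11r+2$, with $r\in\{5,6\}$ according to the parity of $L$. Then $2n\ge\max(R,14)$.

For each input channel put $z_\lambda=h_\lambda(P^2x_\lambda)$, with $h_\lambda:\R\to[0,1]$ smooth. If $P^2x_\lambda$ differs at $o$ and $o'$, choose $h_\lambda$ so that $z_\lambda(o)=0$ and $z_\lambda(o')=1$. Let the $y_i$ be the $2n$-fields
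\[
P^{2j}S^{n-j}x_\lambda\quad(0\le j\le n),\qquad P^{2j}S^{n-1-j}z_\lambda\quad(0\le j\le n-1).
\]
Each convolution with $p$ or $q$ gains a derivative, so these functions are $C^8$.

\emph{From almost all pairs to the origins.}
List as $G_1,G_2,\dots$ the functions $\chi(y_i)$, for countable dense families of cutoffs. For $u\in\D$ define
\[
H(u)=\min_{\rho o=u}\ \sum_j2^{-j}\min\Big\{1,\ \sup_{B(o,5/2)}|G_j\circ\rho-G_j|\Big\},
\]
where $\rho$ ranges over orientation-preserving motions. The function $H$ is bounded and continuous, and $H(o)=0$. An orientation-preserving motion that matches all $y_i$ on $B(u,5)$ preserves $H$ on $B(u,5/2)$. By Proposition \ref{prop:patch} and (V3), $\kappa*H$ is therefore $(L-2)$-visible for every radial $\kappa\in C_c^\infty(B_{5/2})$. By (V2), $P^2(\kappa*H)$ and $S(\kappa*H)$ agree at $o$ and $o'$.

Let $\bar H$ be the difference of the rotational averages of $H$ on the two sheets. Then $P^2\bar H$ and $S\bar H$ are radial and orthogonal to all these $\kappa$, so they vanish on $B_{5/2}$. Lemma \ref{lem:unique}(b) gives $\bar H(0)=0$, that is, $H(o')=0$. Hence a rotation $\rho$ from the first sheet to the second matches all $y_i$ on $B_{5/2}$.

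\emph{Undoing the linear layers.}
We have $\nabla(y_i\circ\rho-y_i)=0$ on $B_{5/2}$. The operators $P$ and $S$ commute with rotations and derivatives. Applying Lemma \ref{lem:unique}(b) $n$ times, and $n-1$ times respectively, shows that $x_\lambda\circ\rho-x_\lambda$ and $z_\lambda\circ\rho-z_\lambda$ are constant on $B_{2n}$.

\emph{The constants vanish.}
Suppose the first constant is nonzero. Then $P^2x_\lambda$ differs at $o$ and $o'$, so $z_\lambda\circ\rho-z_\lambda$ equals $1$ on $B_{2n}$. It is at least $-1$ elsewhere. Since $P^{L-2}z_\lambda$ is an $L$-field, this difference has mean zero under the probability density proportional to $p^{*(L-2)}$. That density has second moment at most $L-2\le2n+66$. Its mass outside $B_{2n}$ is thus at most $(2n+66)/(2n)^2<1/2$, so the mean is positive, a contradiction. Hence $x\circ\rho=x$ almost everywhere on $B_{2n}\supset B_R$.
\end{proof}

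\begin{proof}[Proof of Theorem \ref{thm:univ}]
The translates of the elements of $\mathcal C$, together with $0$, form a compact subset $\mathcal C'$ of $L^2_{\rm loc}$. By Lemma \ref{lem:alg}, $\A_L$ restricts to a unital algebra of continuous functions on $\mathcal C'$. By Theorem \ref{thm:complete} and (A2), $x\mapsto\Lambda(x|_{B_R})$ agrees at any two points that this algebra does not separate. The Stone-Weierstrass theorem gives a network with $|N[x](0)-\Lambda(x|_{B_R})|<\varepsilon$ on $\mathcal C'$. Translation equivariance gives the bound at every $u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
One input channel suffices. Let $\omega\approx5.52$ be the second positive zero of $J_0$, and let $x(u)=\cos(\omega u_1)1_{B_{L+1}}(u)$. By \eqref{eq:ft}, $Px=0$ on $B_L$. In case (a), the first layer therefore has the same values there for $x$ and $-x$.

In case (b), the first-layer pre-activations on $B_L$ have the form $c\cdot\Theta_\alpha Qx+b$. Replacing $x$ by $-x$ shifts $\alpha$ by $\pi$. The second layer, or the output if $L=1$, uses only averages over $\alpha$ and is unchanged.

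In both cases $N[x](0)=N[-x](0)$ for every network, whereas the integral over $B_{\min(R,1/4)}$ is a continuous rotation invariant that separates $x$ from $-x$. In case (c), no network separates $1_{B_R\setminus B_L}$ from $0$ at the origin, whereas the integral over $B_R$ does.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ber} C.~A. Berenstein and R.~Gay. A local version of the two-circles theorem. \emph{Israel J. Math.}, 55, 1986.
\bibitem{chen} Z.~Chen, S.~Villar, L.~Chen, and J.~Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. In \emph{NeurIPS}, 2019.
\bibitem{rotdcf} X.~Cheng, Q.~Qiu, R.~Calderbank, and G.~Sapiro. RotDCF: Decomposition of convolutional filters for rotation-equivariant deep networks. arXiv:1805.06846, 2018.
\bibitem{dym} N.~Dym and H.~Maron. On the universality of rotation equivariant point cloud networks. In \emph{ICLR}, 2021.
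\bibitem{gao} L.~Gao, G.~Lin, and W.~Zhu. Deformation robust roto-scale-translation equivariant CNNs. arXiv:2111.10978, 2021.
\bibitem{gre} J.~Greb\'ik and I.~Rocha. Fractional isomorphism of graphons. \emph{Combinatorica}, 42, 2022.
\bibitem{hor} L.~H\"ormander. Pseudo-differential operators. \emph{Comm. Pure Appl. Math.}, 18, 1965.
\bibitem{john} F.~John. \emph{Plane Waves and Spherical Means Applied to Partial Differential Equations}. Interscience, 1955.
\bibitem{kum} W.~Kumagai and A.~Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882, 2020.
\bibitem{lan} S.~Lanthaler, Z.~Li, and A.~M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
\bibitem{les} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
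\bibitem{olv} P.~J. Olver. \emph{Equivalence, Invariants, and Symmetry}. Cambridge University Press, 1995.
\bibitem{dcf} Q.~Qiu, X.~Cheng, R.~Calderbank, and G.~Sapiro. DCFNet: Deep neural network with decomposed convolutional filters. In \emph{ICML}, 2018.
\bibitem{sve} Y.~Sverdlov and N.~Dym. On the expressive power of sparse geometric MPNNs. In \emph{ICLR}, 2025.
\bibitem{yar} D.~Yarotsky. Universal approximations of invariant maps by neural networks. \emph{Constr. Approx.}, 55:407--474, 2022.
\bibitem{zhu} W.~Zhu, Q.~Qiu, R.~Calderbank, G.~Sapiro, and X.~Cheng. Scaling-translation-equivariant networks with decomposed convolutional filters. arXiv:1909.11193, 2019.
\end{thebibliography}
\end{document}
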